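# Minimax estimation of the noise level in a semiparametric convolution model of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

We observe $n$ independent copies of a $d$-dimensional signal corrupted by rotation-invariant stable noise with known index $s$ and unknown scale. The modulus of the Fourier transform of the signal is bounded from below, in all directions and with dimension-free constants, by a polynomially or an exponentially decreasing function. For $d=1$, Butucea and Matias obtained logarithmic rates for the scale. We find the minimax rate, up to constants, for all large $n$ and all $d$ simultaneously. Under a polynomial bound of order $\beta$, their rate $\log\log n/\log n$ is optimal if and only if $d=O(\log\log n)$. If $s<2$, no estimator in any dimension improves on $(\log\log n/\log n)^{1+s/2}$, and this rate is attained for $d\ge\log n$. For Gaussian noise the rate keeps improving with $d$, down to $n^{-2/\beta}\log n$. We give the corresponding results under the exponential bound. We also obtain the minimax $L_2$ rate for a marginal density in a Sobolev ball of large enough radius.

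*Keywords:* analytic semigroups; deconvolution; high dimension; minimax lower bounds; noise level; semiparametric model; stable laws

## 1. Introduction

Suppose that we observe the vectors

$$Y_i=X_i+\sigma\varepsilon_i\in\mathbb R^d,\qquad i=1,\dots,n,$$

where all the $X_i$ and $\varepsilon_i$ are independent. The $X_i$ have an unknown density $f$ with characteristic function $\Phi$. The noise satisfies

$$\mathbb E\,e^{i\langle \xi,\varepsilon_1\rangle}=e^{-|\xi|^s},\qquad \xi\in\mathbb R^d,\tag{1}$$

where $|\cdot|$ is the Euclidean norm and $s\in(0,2]$ is known. The noise level $\sigma$ is unknown. We write $\theta=\sigma^s$ and suppose that $\theta\in\Theta=[\theta_-,\theta_+]$, with $0<\theta_-<\theta_+$ fixed.

For $d=1$, following Matias (2002), Butucea and Matias (2005) identified $\sigma$ by requiring the signal to be rougher than the noise. They obtained the rate $(\log n)^{r/s-1}$ when $|\Phi|$ is bounded from below by an exponential of order $r<s$, and the rate $\log\log n/\log n$ when it is bounded from below by a power. They also showed that these slow rates carry over to density estimation. We ask how far the rates can be improved when several coordinates share the same noise level.

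Later work on unknown Gaussian noise has again found logarithmic rates. In dimension one, see Meister (2006) for the density, Kotekal (2024) for bounded signals, and Kim and Sen (2026), who obtain $\log\log n/\log n$ for the largest Gaussian component. Bariletto *et al.* (2026) obtain the same rate for posterior contraction in fixed dimension. The closest multivariate result is that of Belomestny *et al.* (2019). They estimate a sparse covariance matrix of the Gaussian part under an exponential lower bound on $|\Phi|$, and their entrywise rate is $\{\log(n/\log d)\}^{r/2-1}$, with no gain from the dimension. A gain is known in blind denoising from a single observation, under assumptions such as low intrinsic dimension or strong log-concavity (Kadkhodaie *et al.* 2026; Shen 2026). As far as we know, the dependence on $d$ of the minimax risk in the present model has not been determined.

We impose the conditions of Butucea and Matias on every one-dimensional projection of the signal. Fix $c_0\in(0,1)$ and require that

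$$|\Phi(\xi)|\ge c_0\,e^{-\omega(|\xi|)}\qquad\text{for all }\xi\in\mathbb R^d.\tag{2}$$

***Assumption A.*** *The density $f$ lies in the class $\mathcal A_d(\alpha,r)$ defined by (2) with $\omega(u)=\alpha u^r$, where $\alpha>0$ and $0<r<s$.*

***Assumption B.*** *The density $f$ lies in the class $\mathcal B_d(\beta)$ defined by (2) with $\omega(u)=\beta\log(1+u)$, where $\beta>0$.*

The original conditions concern large frequencies only and leave the constant free. We fix the constant and include all frequencies, so that the risk can be bounded uniformly. The model is identifiable because $\omega(u)=o(u^s)$.

In every dimension, the first class contains the rotation-invariant $r$-stable law with transform $e^{-\alpha|\xi|^r}$. The second contains the variance-gamma law with transform $(1+|\xi|^2)^{-\beta/2}$. No symmetry, moment or support condition is imposed. It is essential that the constants do not depend on $d$. This excludes, for instance, a long vector of independent copies of a fixed variable.

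Three facts emerge from our results. First, the one-dimensional rates cease to be optimal very early, at $d\asymp\log\log n$ under Assumption B. Second, for $s<2$ there is a limit to the improvement. The best rate over all dimensions is the one-dimensional rate raised to the power $(2+s)/(2+r)$, where $r=0$ stands for Assumption B. Third, for Gaussian noise under Assumption B the rate eventually becomes polynomial in $n$.

The gain comes from the positivity of $f$. Condition (2) forces $X_1-X_2$ to charge small balls, and in high dimension a very small amount of extra noise removes this mass. We detect it with a Chebyshev combination of deconvolved Gaussian kernels. Gaussian kernels of pairwise differences were used to estimate noise levels by Diks (1996), for chaotic time series.

The lower bounds of Butucea and Matias (2005), Jacod and Reiß (2014) and Belomestny *et al.* (2019) make two characteristic functions agree on a large set and then bound a distance between the models. We need the exact dependence on $d$ and proceed differently. By duality, we reduce the construction to a supremum-norm stability inequality for the backward fractional heat equation. We prove this inequality by complex analysis in the time variable. The exponent $1+s/2$ comes from the angle of the sector in which the stable semigroup is bounded independently of $d$.

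The general ideas behind this argument are not new. For duality in lower bounds, see Lepski *et al.* (1999) and Polyanskiy and Wu (2019), who also combine it with complex analysis. For harmonic measure in backward problems, see Krein and Prozorovskaya (1960) and Miller (1975). For the analyticity of subordinated semigroups, see Kato (1960).

Section 2 presents the estimators of the noise level and the minimax rates. Section 3 treats a marginal density. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $s$, $\Theta$ and the parameters of the classes, but never on $n$ or $d$. The same applies to the symbol $\asymp$ and to the phrase "for $n$ large". We write $Z$ for a standard Gaussian vector in $\mathbb R^d$, independent of everything else.

## 2. Estimation of the noise level

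Put $\ell=\log n$, $n\ge3$, and define

$$D=\begin{cases}d\wedge \ell,& s<2,\\ d\wedge\sqrt{d\ell},& s=2,\end{cases}\qquad\qquad U(m)=\ell^{1/s}\Big(1\vee\frac Dm\Big)^{1/2}.\tag{3}$$

As we shall see, $U(m)$ is the order of the highest frequency at which a lower bound $e^{-m}$ on $|\Phi|$ can be exploited.

### 2.1. The estimation procedure

Let $N=\lfloor n/2\rfloor$ and $Y_i'=Y_{2i}-Y_{2i-1}$ for $i\le N$. The procedure depends on a frequency $u\ge1$. Set

$$m=\lceil 2\omega(u)+2\log(1/c_0)+4\rceil.\tag{4}$$

If $d<16m$, we use the first coordinate only and put

$$\hat F_n(\tau)=\frac{e^{2\tau u^s}}{N}\sum_{i=1}^N\cos(uY'_{i,1}).$$

This is essentially the criterion of Butucea and Matias.

If $d\ge16m$, let

$$R^2=\frac{4md}{u^2},\qquad J=\Big\lfloor\frac{\ell}{20m}\Big\rfloor,\qquad \lambda_0=\frac1{2J^2R^2}.$$

With $T_J$ the Chebyshev polynomial of degree $J$, define coefficients $a_j$ by

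$$Q(y)=\Big\{\frac{1-T_J(y)}{J^2(1-y)}\Big\}^m=\sum_{j=0}^{mJ}a_jy^j .$$

Introduce the deconvolved Gaussian kernels

$$k_{\lambda,\tau}(y)=\mathbb E\exp\big\{i\sqrt{2\lambda}\,\langle Z,y\rangle+2\tau(2\lambda)^{s/2}|Z|^s\big\},$$

which are real by symmetry, and put

$$\hat F_n(\tau)=\frac1N\sum_{i=1}^N\sum_{j=0}^{mJ}a_j\,k_{j\lambda_0,\tau}(Y_i').$$

In both cases, let $\mathcal G=\Theta\cap\{\theta_-+ju^{-s}:j=0,1,\dots\}$ and

$$\hat\theta_n=\min\{\tau\in\mathcal G:\hat F_n(\tau)\ge \tfrac12e^{-2m}\},\qquad\hat\sigma_n=\hat\theta_n^{1/s},\tag{5}$$

with $\hat\theta_n=\theta_+$ if the set is empty.

For Gaussian noise in very high dimension we use a simpler statistic. Let $\tilde\theta_n$ be the point of $\Theta$ closest to $\min_{i<j}|Y_i-Y_j|^2/(4d)$.

### 2.2. Rates and optimality

**Proposition 1.** *There is $c_1>0$, depending only on $s$ and $\Theta$, with the following property. Suppose that Assumption A or B holds and that*

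$$m\le c_1\ell,\qquad 1\le u\le c_1U(m),\qquad u^s\le n^{1/8}.\tag{6}$$

*Then, for all $\theta\in\Theta$,*

$$\mathbb P\big\{\theta-2m(40/u)^s\le\hat\theta_n\le\theta\big\}\ge1-Cn^{-1/4}.$$

*In particular, $\mathbb E(\hat\theta_n-\theta)^2\le Cm^2u^{-2s}$.*

**Proposition 2.** *Let $s=2$ and $d\ge\ell$. Under Assumption B, for all $\theta\in\Theta$,*

$$\mathbb E(\tilde\theta_n-\theta)^2\le C\big(\ell/d+\ell^2n^{-4/\beta}\big).$$

We now define the rates. Under Assumption A, let

$$u_n=\ell^{1/r}\wedge\big\{\ell^{1/s}\vee(\ell^{2/s}D)^{1/(2+r)}\big\},\qquad m_n=u_n^r,\qquad\varphi_{n,d}=m_nu_n^{-s}.\tag{7}$$

Under Assumption B, let

$$m_n=\ell\wedge\log(D\ell),\qquad u_n=n^{1/\beta}\wedge U(m_n),\qquad\psi_{n,d}=m_nu_n^{-s}.\tag{8}$$

For a class $\mathcal F$ of densities, write

$$\mathcal R_n(\mathcal F)=\inf_{\sigma_n}\ \sup_{\theta\in\Theta}\ \sup_{f\in\mathcal F}\ \{\mathbb E(\sigma_n-\sigma)^2\}^{1/2},$$

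where $\sigma_n$ ranges over all estimators.

**Theorem 1.** *For $n$ large and all $d\ge1$, we have $\mathcal R_n(\mathcal A_d(\alpha,r))\asymp\varphi_{n,d}$. Explicitly,*

$$\varphi_{n,d}=\begin{cases}
\ell^{\,r/s-1},& d\le\ell^{r/s},\\
(\ell^{2/s}d)^{-(s-r)/(2+r)},&\ell^{r/s}\le d\le\ell,\\
\ell^{\,(r/s-1)(2+s)/(2+r)},& d\ge\ell,\ s<2,\\
(\ell^{3}d)^{-(2-r)/(4+2r)},&\ell\le d\le\ell^{4/r-1},\ s=2,\\
\ell^{\,1-2/r},& d\ge\ell^{4/r-1},\ s=2.
\end{cases}$$

**Theorem 2.** *For $n$ large and all $d\ge1$, we have $\mathcal R_n(\mathcal B_d(\beta))\asymp\psi_{n,d}$. Explicitly,*

$$\psi_{n,d}\asymp\begin{cases}
\ell^{-1}\log\ell,& d\le\log\ell,\\
\ell^{-1}(\log\ell)^{1+s/2}\,d^{-s/2},&\log\ell\le d\le\ell,\\
(\ell^{-1}\log\ell)^{1+s/2},& d\ge\ell,\ s<2,\\
\ell^{-3/2}(\log d)^2\,d^{-1/2},&\ell\le d\le n^{4/\beta}/\ell,\ s=2,\\
\ell\,n^{-2/\beta},& d\ge n^{4/\beta}/\ell,\ s=2.
\end{cases}$$

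The first line of each theorem is the rate of Butucea and Matias. It is minimax if and only if $d=O(\ell^{r/s})$ under Assumption A, and if and only if $d=O(\log\ell)$ under Assumption B. Since the constants do not depend on $d$, we can also optimize over the dimension.

**Corollary 1.** *If $s<2$, then for $n$ large,*

$$\inf_{d\ge1}\mathcal R_n(\mathcal A_d(\alpha,r))\asymp\big\{(\log n)^{r/s-1}\big\}^{\frac{2+s}{2+r}},\qquad
\inf_{d\ge1}\mathcal R_n(\mathcal B_d(\beta))\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\frac{2+s}2}.$$

*If $s=2$, the two infima are of order $(\log n)^{1-2/r}$ and $n^{-2/\beta}\log n$, respectively.*

## 3. Estimation of a marginal density

Let $f_1$ be the density of the first coordinate of the signal, and $\Phi_1$ its characteristic function. For $\beta'>0$, let $W(\beta',L)$ be the set of densities $f$ on $\mathbb R^d$ such that

$$\int_{\mathbb R}|\Phi_1(x)|^2(1+|x|^{2\beta'})\,dx\le L^2 .$$

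We use the plug-in estimator $\hat f_1$ whose Fourier transform is

$$e^{\hat\theta_n|x|^s}\,1_{|x|\le K_n}\ \frac1n\sum_{j=1}^ne^{ixY_{j,1}},\qquad K_n=\Big(\frac{\ell}{16\theta_+}\Big)^{1/s}.\tag{9}$$

**Theorem 3.** *Let either $\mathcal F=\mathcal A_d(\alpha,r)$ and $v_n=\varphi_{n,d}$, or $\mathcal F=\mathcal B_d(\beta)$ with $\beta>\beta'+1/2$ and $v_n=\psi_{n,d}$. Let $L$ be a large enough constant. For $n$ large and all $d\ge1$,*

$$\inf_{f_n}\ \sup_{\theta\in\Theta}\ \sup_{f\in\mathcal F\cap W(\beta',L)}\{\mathbb E\|f_n-f_1\|_2^2\}^{1/2}\asymp\ell^{-\beta'/s}+v_n^{1\wedge(\beta'/s)},$$

*where $f_n$ ranges over all estimators. The rate is attained by (9), with $\hat\theta_n$ tuned as in Section 4.*

The proof shows that $\ell^{-\beta'/s}$ is the minimax rate when $\sigma$ is known. In fixed dimension the second term dominates, so not knowing $\sigma$ always worsens the rate. In growing dimension this loss can disappear. Under Assumption B:

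- If $\beta'\le s$, it disappears exactly when $d$ is at least of order $(\log\log n)^{1+2/s}$.
- If $s<2$, it disappears for a suitable sequence of dimensions if and only if $\beta'<s(1+s/2)$.
- If $s=2$, it disappears for each admissible $\beta'$ once $d$ exceeds a suitable power of $\log n$.

For $d=1$ and $\beta'<s$, Butucea and Matias (2005, Section 3.5) give the rate $v_n^{\beta'/s}$ without a lower bound. Theorem 3 supplies one for symmetric noise and large $L$.

## 4. Proofs: upper bounds

From now on, $v_n=m_nu_n^{-s}$ denotes $\varphi_{n,d}$ or $\psi_{n,d}$. Since $|\sigma-\sigma'|\asymp|\theta-\theta'|$ on $\Theta$, we work with $\theta$.

Uniformly in $d$, we have $m_n\to\infty$ and $v_n\to0$. Moreover, for $n$ large,

$$m_n\le\ell,\qquad \ell^{1/s}\le u_n\le U(m_n),\qquad\omega(u_n)\asymp m_n .\tag{10}$$

Under Assumption A, this holds because the expression in braces in (7) solves $u=U(u^r)$ and $U$ is non-increasing. Under Assumption B, it holds because $\log U(m)\asymp\log(D\ell)$ for $1\le m\le\ell$.

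Finally, $u_n=U(m_n)$ unless $u_n=\ell^{1/r}$ in (7) or $u_n=n^{1/\beta}$ in (8). We call these last cases *saturated*.

We repeatedly use the following identity, valid for a random vector $V$ with characteristic function $\Psi$:

$$\mathbb E\,e^{-\lambda|V|^2}=\mathbb E\,\Psi(\sqrt{2\lambda}\,Z).\tag{11}$$

**Lemma 1.** *Let $\Psi\ge0$, let $m,u>0$, and put $R^2=4md/u^2$.*

(i) *If $\Psi(\xi)\ge e^{2-m}$ for $|\xi|\le u$, then $\mathbb P(|V|\le R)\ge e^{-m}$.*

(ii) *If $d\ge16m$ and $\Psi(\xi)\le e^{-t|\xi|^s}$ for all $\xi$, with $t\ge4m(40/u)^s$, then $\mathbb P(|V|^2\le200R^2)\le2e^{-3m}$.*

***Proof.*** (i) Take $\lambda=m/R^2=u^2/(4d)$ in (11). The left-hand side is at most $\mathbb P(|V|\le R)+e^{-m}$. The right-hand side is at least $e^{2-m}\,\mathbb P(|Z|^2\le2d)\ge2e^{-m}$.

(ii) Take $\lambda=m/(200R^2)=u^2/(800d)$. By Markov's inequality and (11), the probability is at most

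$$e^m\big\{\mathbb P(|Z|^2\le d/4)+e^{-t(u/40)^s}\big\}.$$

Chernoff's bound gives $\mathbb P(|Z|^2\le d/4)\le(e^{3/4}/4)^{d/2}\le e^{-d/4}$. Thus both terms in braces are at most $e^{-4m}$. □

**Lemma 2.** *There is $\delta_0>0$, depending only on $s$ and $\Theta$, such that if $\tau\le\theta$ are in $\Theta$ and $0\le\lambda\le\delta_0\ell^{2/s-1}D/d$, then $k_{\lambda,\tau}$ is well defined and $\mathbb E\,k_{\lambda,\tau}(Y_1')^2\le n^{1/8}$.*

***Proof.*** If $s<2$, the condition reads $\lambda\le\delta_0\ell^{2/s}/(d\vee\ell)$. Hence

$$(\lambda|Z|^2)^{s/2}\le\delta_0^{s/2}\,\ell\,\Big(1+\frac{|Z|^2}{d\vee\ell}\Big).$$

We have $\mathbb E\,e^{x|Z|^2}\le e^{2xd}$ for $0\le x\le1/4$. Therefore $\|k_{\lambda,\tau}\|_\infty\le\exp(C\delta_0^{s/2}\ell)$ for small $\delta_0$, which suffices.

If $s=2$, the condition gives $\lambda\le\delta_0$ and $\lambda^2d\le\delta_0^2\ell$. For small $\delta_0$, the integral defining $k_{\lambda,\tau}$ converges absolutely. Let $\xi,\xi'$ be independent copies of $\sqrt{2\lambda}Z$. By Fubini's theorem,

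$$\begin{aligned}\mathbb E\,k_{\lambda,\tau}(Y_1')^2&=\mathbb E\big[|\Phi(\xi-\xi')|^2e^{-2\theta|\xi-\xi'|^2+2\tau(|\xi|^2+|\xi'|^2)}\big]\\
&\le\mathbb E\,e^{4\theta\langle\xi,\xi'\rangle}=(1-64\theta^2\lambda^2)^{-d/2}\le e^{C\delta_0^2\ell}.\qquad\square\end{aligned}$$

***Proof of Proposition 1.*** For $\tau\le\theta$, let $F(\tau)=\mathbb E\hat F_n(\tau)$, and let $V_\tau$ have characteristic function

$$\Psi_\tau(\xi)=|\Phi(\xi)|^2e^{-2(\theta-\tau)|\xi|^s}.$$

We show that, for $c_1\le1/200$ small enough and $\tau\in\Theta$,

$$\begin{aligned}
F(\tau)&\ge e^{-2m}&&\text{if }\theta-u^{-s}\le\tau\le\theta,\\
F(\tau)&\le 3e^{-3m}&&\text{if }\tau\le\theta-2m(40/u)^s,\\
\operatorname{var}\hat F_n(\tau)&\le n^{1/4}/N&&\text{if }\tau\le\theta.
\end{aligned}\tag{12}$$

In the first range of $\tau$, (2) and (4) give $\Psi_\tau(\xi)\ge e^{2-m}$ for $|\xi|\le u$.

Suppose that $d<16m$. Then $F(\tau)=\Psi_\tau(u,0,\dots,0)$, and the first two bounds follow. Also $U(m)\le4\ell^{1/s}$, so the variance is at most $e^{4\theta_+u^s}/N\le n^{1/4}/N$.

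Suppose that $d\ge16m$, and note that $J\ge10$. Fejér's identity

$$q(y):=\frac{1-T_J(y)}{J^2(1-y)}=\frac1J\Big\{1+2\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)T_j(y)\Big\}$$

shows that $q$ is a convex combination of $T_0,\dots,T_{J-1}$. On $[0,1)$ we have $1-j^2(1-y)\le T_j(y)\le1$, and therefore

$$0\le q(y)\le1,\qquad 1-J^2(1-y)\le q(y)\le\frac{2}{J^2(1-y)}.\tag{13}$$

The recurrence $T_{j+1}=2yT_j-T_{j-1}$ shows that the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Hence $(\sum_j|a_j|)^2\le9^{mJ}\le n^{1/8}$.

Since $m\le d\wedge\ell\le D$ and $J\ge\ell/(40m)$, condition (6) gives

$$mJ\lambda_0=\frac{u^2}{8Jd}\le\frac{5mu^2}{\ell d}\le5c_1^2\,\ell^{2/s-1}\frac Dd .$$

So Lemma 2 applies to all the kernels, and Minkowski's inequality gives the variance bound.

By Fubini's theorem and (11), $F(\tau)=\mathbb E H(V_\tau)$, where $H(x)=Q(e^{-\lambda_0|x|^2})\in[0,1]$. We bound $H$ by means of (13):

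- If $|x|\le R$, then $1-e^{-\lambda_0|x|^2}\le1/(2J^2)$, so $H(x)\ge2^{-m}$.
- If $|x|^2\ge200R^2$, then $1-e^{-\lambda_0|x|^2}\ge1-e^{-100/J^2}\ge50/J^2$, so $H(x)\le25^{-m}\le e^{-3m}$.

The first two bounds in (12) now follow from the two parts of Lemma 1.

To conclude, note that $m\ge4$, so $3e^{-3m}\le e^{-2m}/4$. The grid has at most $Cn^{1/8}$ points, and $e^{4m}\le n^{1/50}$. By Chebyshev's inequality, with probability at least $1-Cn^{-1/4}$,

$$|\hat F_n(\tau)-F(\tau)|<e^{-2m}/4\quad\text{at all grid points }\tau\le\theta.$$

On this event, the largest grid point not exceeding $\theta$ passes the threshold in (5), and no grid point $\tau\le\theta-2m(40/u)^s$ does. The risk bound follows because $n^{-1/4}\le u^{-2s}$. □

**Lemma 3.** *If $p=\mathbb P(|X_1-X_2|\le R)>0$, then*

$$\mathbb P\Big(\min_{i<j\le n}|X_i-X_j|>2R\Big)\le 2e^{-cn\sqrt p}.$$

***Proof.*** Split the sample into independent blocks of size $k=\lceil C/\sqrt p\rceil$, with $C$ large. It suffices to show that a block contains a pair at distance at most $2R$ with probability at least $1/2$.

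Let $b(x)=\mathbb P(|X_1-x|\le R)$. If $b(x)>\sqrt p$ for some $x$, then two points of the block fall in this ball with probability at least $1/2$. Otherwise $\mathbb E\,b(X_1)^2\le p^{3/2}$. The number of pairs at distance at most $R$ then has mean $\binom k2p$ and variance at most $\binom k2p+k^3p^{3/2}$, and Chebyshev's inequality applies. □

***Proof of Proposition 2.*** Decompose the noise in $Y_i-Y_j$ along $X_i-X_j$ and orthogonally to it. This gives

$$|Y_i-Y_j|^2=\big(|X_i-X_j|+2\sqrt\theta\,\zeta_{ij}\big)^2+4\theta\chi_{ij},$$

where $\zeta_{ij}$ is standard normal and $\chi_{ij}$ is chi-squared with $d-1$ degrees of freedom. With $\Delta=\min_{i<j}|X_i-X_j|^2/d$, we obtain

$$|\tilde\theta_n-\theta|\le C(\Delta\wedge1)+\frac Cd\max_{i<j}\big(\zeta_{ij}^2+|\chi_{ij}-d|\big).$$

Since $d\ge\ell$, Bernstein's inequality and a union bound show that the last term has second moment at most $C\ell/d$.

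For $1\le y\le n$, apply Lemma 1(i) to $X_1-X_2$, with $u=(n/y)^{1/\beta}$ and $m$ as in (4). Then $m\le C\ell$ and $e^{-m}\ge c(y/n)^2$. Lemma 3 yields

$$\mathbb P\{\Delta>C\ell(y/n)^{2/\beta}\}\le2e^{-cy}.$$

At $y=n$ the threshold exceeds 1. Integration therefore gives $\mathbb E(\Delta\wedge1)^2\le C\ell^2n^{-4/\beta}$. □

***Proof of Theorems 1 and 2 (upper bounds).*** Take $u=\delta(u_n\wedge n^{\epsilon})$, with small constants $\delta\le1$ and $\epsilon\le1/16$. We check (6) for $n$ large.

Clearly $u\ge1$ and $u^s\le n^{1/8}$. We have $m\le3\alpha\delta^r\ell$ under Assumption A and $m\le3\beta\epsilon\ell$ under Assumption B, so $m\le c_1\ell$ for small $\delta$ and $\epsilon$. By (10), $m\le C_2m_n$ for some $C_2\ge1$ that does not depend on $\delta$. Hence

$$U(m)\ge C_2^{-1/2}U(m_n)\ge C_2^{-1/2}u_n,$$

and $u\le c_1U(m)$ for small $\delta$.

If $u_n\le n^\epsilon$, then $mu^{-s}\le Cv_n$ and Proposition 1 concludes the proof.

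If $u_n>n^\epsilon$ and $n$ is large, then Assumption B holds, $s=2$, $d\ge n^\epsilon$ and $m_n\asymp\ell$. In this case $v_n\asymp\sqrt{\ell/d}+\ell n^{-2/\beta}$, and we use Proposition 2. □

***Proof of Theorem 3 (upper bound).*** Tune $\hat\theta_n$ as above, so that $mu^{-s}\le C\bar v_n$ with $\bar v_n=v_n+\ell n^{-s\epsilon}$. We use Plancherel's formula and the identity $e^{2\theta_+K_n^s}=n^{1/8}$. The risk is at most

$$CL^2K_n^{-2\beta'}+CK_nn^{-7/8}+C\,\mathbb E\int_{|x|\le K_n}|\Phi_1(x)|^2\big(e^{(\hat\theta_n-\theta)|x|^s}-1\big)^2dx .$$

On the event of Proposition 1, the inequality $1-e^{-y}\le y^{1\wedge(\beta'/s)}$, valid for $y\ge0$, bounds the integral by $CL^2\bar v_n^{\,2(1\wedge(\beta'/s))}$. The complementary event contributes at most $CL^2n^{1/8}n^{-1/4}$. All terms that are polynomially small in $n$ are negligible compared with $\ell^{-2\beta'/s}$. □

## 5. Proofs: lower bounds

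### 5.1. Prerequisites

We use Le Cam's two-point bound in the following form (Tsybakov 2009, Theorem 2.2). Suppose that two parameter values give densities of $Y_1$ at $L_1$ distance at most $1/n$. Then the laws of the sample are at total variation distance at most $1/2$. If the two targets are at distance $\Delta$, every estimator has quadratic risk at least $\Delta^2/16$ at one of the two values.

For $\operatorname{Re}z>0$, let $p_z$ be the even function on $\mathbb R^d$ with Fourier transform $e^{-z|\xi|^s}$. Thus $Y_1$ has density $p_\theta*f$. Put

$$\phi_s=\frac{(2-s)\pi}4,\qquad\gamma=\frac2{2+s},\qquad\text{so that}\quad\frac{\pi}{2\gamma}=\pi-\phi_s .$$

In Sections 5.1 and 5.2, constants depend only on $s$.

**Lemma 4.** *Let $\operatorname{Re}z>0$ and $\phi=\arg z$.*

(i) *If $s=2$, then $\|p_z\|_1=(\cos\phi)^{-d/2}$.*

(ii) *If $s<2$ and $|\phi|<\phi_s$, then $\|p_z\|_1\le C(\phi_s-|\phi|)^{-C}$.*

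(iii) *For every $s\in(0,2]$, $\|p_z\|_1\le(C/\cos\phi)^{Cd}$.*

*Moreover, $z\mapsto\int hp_z$ is holomorphic for every bounded measurable $h$.*

***Proof.*** By dilation we may take $|z|=1$. For $s=2$, $p_z$ is the heat kernel $\Gamma_z(x)=(4\pi z)^{-d/2}e^{-|x|^2/(4z)}$. Integration gives (i), and hence (iii).

Let $a=s/2<1$. For $|\zeta|=1$ and $|\arg\zeta|<\phi_s$, put $\kappa=\sin(\phi_s-|\arg\zeta|)$. On the half-plane $\operatorname{Re}\lambda\ge0$ we have $|e^{-\zeta\lambda^a}|\le e^{-\kappa|\lambda|^a}$. By the Paley–Wiener theorem,

$$e^{-\zeta\lambda^a}=\int_0^\infty e^{-\lambda w}b_\zeta(w)\,dw,$$

where $b_\zeta$ is the inverse Fourier transform of $y\mapsto e^{-\zeta(iy)^a}$.

The latter function is absolutely continuous, with derivative bounded in modulus by $|y|^{a-1}e^{-\kappa|y|^a}$. Fix $1<\nu<2\wedge(1-a)^{-1}$, with conjugate exponent $\nu'$. The $L_1$ norm of the function and the $L_\nu$ norm of its derivative are at most $C\kappa^{-C}$. The Hausdorff–Young inequality gives

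$$\|b_\zeta\|_\infty+\|w\,b_\zeta(w)\|_{\nu'}\le C\kappa^{-C}.$$

Hölder's inequality on $[1,\infty)$ then gives $\|b_\zeta\|_1\le C\kappa^{-C}$.

Comparing Fourier transforms, we find

$$p_z=\int_0^\infty\Gamma_w\,b_z(w)\,dw\quad(|\phi|<\phi_s),\qquad
p_z=\int_0^\infty\Gamma_{zw}\,b_{z^{1-a}}(w)\,dw\quad(|\phi|<\pi/2).$$

The first formula proves (ii). The second proves (iii), because $\|\Gamma_{zw}\|_1=(\cos\phi)^{-d/2}$ and

$$\phi_s-(1-a)|\phi|=(1-a)(\pi/2-|\phi|)\ge(1-a)\cos\phi .$$

Holomorphy follows from Fourier inversion when $h$ has compact support. The general case follows from Vitali's theorem, since $\|p_z\|_1$ is locally bounded. □

The next lemma is a form of the two-constants theorem.

**Lemma 5.** *Let $1/2\le\nu\le1$, $0<2\rho\le R$ and $A,B\ge0$. Let $G$ be holomorphic in a neighbourhood of the disc $|w|\le R$, with $|G|\le e^A$ on this disc. Suppose that $|G(w)|\le\{e(1+|w|/\rho)\}^B$ on the radii $\arg w=\pm\pi/(2\nu)$. Then*

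$$\log|G(w)|\le4B+2A(|w|/R)^\nu\qquad\text{for }|w|\le2\rho,\ |\arg w|\le\pi/(2\nu).$$

***Proof.*** On the half-disc $\{|v|\le1,\ \operatorname{Re}v\ge0\}$, put $w=Rv^{1/\nu}$ and

$$\tilde G(v)=G(w)\{1+(R/\rho)^\nu v\}^{-2B}.$$

On the arc, $|\tilde G|\le e^A$. On the diameter,

$$|1+(R/\rho)^\nu v|^2=1+(|w|/\rho)^{2\nu}\ge\tfrac12(1+|w|/\rho),$$

so $|\tilde G|\le(2e)^B$ there. The harmonic measure of the arc at $v$ is

$$\frac2\pi\arctan\frac{2\operatorname{Re}v}{1-|v|^2}\le\frac4\pi\arctan|v|\le2|v| .$$

By subharmonicity, $\log|\tilde G(v)|\le B\log(2e)+2A|v|$. Finally, $|1+(R/\rho)^\nu v|\le3$ when $|w|\le2\rho$, and $\log(18e)<4$. □

### 5.2. Imitating a smaller noise level

The following proposition is the key to the lower bounds. It bounds the cost of approximating the noise density, to accuracy of order $1/n$, by a signed mixture of translates of a wider noise density.

**Proposition 3.** *For all $n\ge3$, $d\ge1$ and $t>0$, there is a real function $g\in L_1(\mathbb R^d)$ such that*

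$$\|g\|_1+n\|p_1-p_{1+t}*g\|_1\le\exp\big[C\{1+t\ell+D^{1-\gamma}(t\ell)^\gamma\}\big].$$

***Proof.*** The functional

$$\mathcal N(k)=\inf_g\{\|g\|_1+n\|k-p_{1+t}*g\|_1\}$$

is a seminorm on the real space $L_1$. By the Hahn–Banach theorem, some linear form dominated by $\mathcal N$ takes the value $\mathcal N(p_1)$ at $p_1$. Since $\mathcal N(k)\le n\|k\|_1$ and $\mathcal N(p_{1+t}*g)\le\|g\|_1$, this form is $k\mapsto\int hk$, with

$$\|h\|_\infty\le n,\qquad\|p_{1+t}*h\|_\infty\le1 .$$

Put $F(z)=\int h\,p_{1+t+z}$. This function is holomorphic for $\operatorname{Re}z>-1-t$, and $F(-t)=\mathcal N(p_1)$. It suffices to show that

$$\log|F(-t)|\le C\{1+t\ell+D^{1-\gamma}(t\ell)^\gamma\}.\tag{14}$$

The two bounds on $h$ and the semigroup property give

$$|F(z)|\le n\|p_{1+t+z}\|_1,\qquad\text{and}\qquad|F(z)|\le\|p_z\|_1\ \text{ if }\operatorname{Re}z>0 .\tag{15}$$

In particular, we always have the trivial bound $\log|F(-t)|\le\ell$. Let $M(\rho)=\sup_{|z|\le\rho}\log_+|F(z)|$.

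*Step 1.* For $0<\rho\le1/4$, we claim that

$$M(\rho)\le C(d+\rho\ell).\tag{16}$$

Apply Lemma 5 to $G(w)=F(\rho-w)$, with $\nu=1$ and $R=1/2$. On the disc, $|\arg(1+t+\rho-w)|\le\pi/6$, so (15) and Lemma 4(iii) allow $A=\ell+Cd$. For imaginary $w$, we have $1/\cos\arg(\rho-w)\le1+|w|/\rho$, so they allow $B=Cd$. Every $z$ with $|z|\le\rho$ equals $\rho-w$ for some $w$ with $\operatorname{Re}w\ge0$ and $|w|\le2\rho$. This proves (16).

*Step 2.* For $4t\le\rho\le1/4$, we claim that

$$\log|F(-t)|\le C+CM(\rho)(t/\rho)^\gamma.\tag{17}$$

Apply Lemma 5 to $G(w)=F(t-w)$, with $\nu=\gamma$, $R=\rho/2$, $A=M(\rho)$, and $t$ in place of the parameter $\rho$ of that lemma. On the two radii, $z=t-w=t+|w|e^{\mp i\phi_s}$. If $s=2$, this number is real and positive, so $|F(z)|\le1$. If $s<2$, then $|\arg z|<\phi_s$ and

$$\sin(\phi_s-|\arg z|)=\frac{t\sin\phi_s}{|z|}\ge\frac{\sin\phi_s}{1+|w|/t}.$$

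By (15) and Lemma 4(ii), we may therefore take $B=C$, independently of $d$. Evaluating at $w=2t$ gives (17).

*Step 3.* Suppose first that $d\le\ell$, so that $D=d$. Take $\rho=d/(4\ell)$.

- If $4t\le\rho$, then (16) and (17) give $\log|F(-t)|\le C+Cd(t\ell/d)^\gamma$.
- If $\rho/4<t\le1/4$, then (16) gives $\log|F(-t)|\le M(t)\le Ct\ell$.
- If $t>1/4$, the trivial bound is at most $4t\ell$.

In each case (14) holds.

Suppose now that $d>\ell$. If $s<2$, take $\rho=\frac14\sin(\phi_s/2)$. If $s=2$, take $\rho=\frac14\sqrt{\ell/d}$. For $|z|\le\rho$ we have $\sin|\arg(1+t+z)|\le\rho$. Lemma 4 then bounds $\|p_{1+t+z}\|_1$ by $C$ in the first case, and by $(1-\rho^2)^{-d/4}\le n$ in the second. Hence $M(\rho)\le C\ell$.

Using (17) if $4t\le\rho$, and the trivial bound otherwise, we get

$$\log|F(-t)|\le C+C\ell(t/\rho)^\gamma .$$

For $s<2$, the last term is $C\ell t^\gamma$ and $D=\ell$. For $s=2$, it is $C(Dt\ell)^{1/2}$. This proves (14). □

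### 5.3. Construction of the two models

Fix $\eta=(1-c_0)/8$. We write $\hat\mu$ for the characteristic function of a law $\mu$.

**Lemma 6.** *Under either assumption, for $n$ large and all $d$, there are $t\in[cv_n,v_n]$ and probability measures $\mu_0,\mu_1$ on $\mathbb R^d$ such that*

$$\|p_{\theta_-}*\mu_0-p_{\theta_-+t}*\mu_1\|_1\le1/n.\tag{18}$$

*They satisfy $\inf_\xi|\hat\mu_0(\xi)|>0$ and, for all $\xi$,*

$$|\hat\mu_1(\xi)|\ge1-2\eta,\qquad(1-4\eta)e^{-\omega(|\xi|)}\le|\hat\mu_0(\xi)|\le\eta+e^{-t|\xi|^s}.\tag{19}$$

***Proof.*** Let $t=\delta v_n$, with $\delta\le1$ a small constant. For a real integrable function $g=g_+-g_-$, chosen below, put

$$E=\|g\|_1+n\|p_{\theta_-}-p_{\theta_-+t}*g\|_1,\qquad q=\eta/E .$$

Then $E\ge1$, $q\le\eta$ and $q\|g\|_1\le\eta$. With $\delta_{\{0\}}$ the unit mass at the origin, define the probability measures

$$\begin{aligned}\mu_0&=q\,\delta_{\{0\}}+q\,p_t*g_-+(1-q-q\|g_-\|_1)\,p_t,\\ \mu_1&=(1-q\|g_+\|_1)\,\delta_{\{0\}}+q\,g_+ .\end{aligned}$$

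We have

$$p_{\theta_-}*\mu_0-p_{\theta_-+t}*\mu_1=q\,(p_{\theta_-}-p_{\theta_-+t}*g)+q\Big(\int g-1\Big)p_{\theta_-+t}.$$

Since $|\int g-1|\le\|p_{\theta_-}-p_{\theta_-+t}*g\|_1\le E/n$, the $L_1$ norm of this function is at most $2\eta/n$. This proves (18).

The bound on $\hat\mu_1$ and the upper bound on $\hat\mu_0$ are immediate from the definitions. So is the inequality

$$\operatorname{Re}\hat\mu_0(\xi)\ge q+(1-3\eta)e^{-t|\xi|^s}.\tag{20}$$

We now choose $g$ and a frequency $u_*$ so that

$$q\ge e^{-\omega(u_*)},\qquad tu_*^s\le\omega(u_*).\tag{21}$$

Suppose that $u_n=U(m_n)$. Then $t\ell=\delta m_n(1\wedge m_n/D)^{s/2}$. Since $\gamma s/2=1-\gamma$, this gives

$$t\ell+D^{1-\gamma}(t\ell)^\gamma\le2\delta^\gamma m_n .$$

Apply Proposition 3 with $t/\theta_-$ in place of $t$, and dilate by $\theta_-^{1/s}$. We obtain $g$ with $\log(1/q)\le C+C\delta^\gamma m_n$. Take $u_*=u_n$. We have $tu_*^s=\delta m_n$, $\omega(u_n)\ge cm_n$ and $m_n\to\infty$. Hence (21) holds for small $\delta$ and $n$ large.

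In the saturated cases take $g=0$, so that $q=\eta/n$. For a large constant $C_3$, the frequency $u_*=C_3u_n$ satisfies $\omega(u_*)\ge\log(n/\eta)$. Also $tu_*^s=\delta C_3^sm_n\le\ell$ for small $\delta$. Thus (21) holds again.

It remains to deduce the lower bound on $\hat\mu_0$ in (19). For $|\xi|\ge u_*$, it follows from (20) and the first inequality in (21). Next, $\omega(u)/u^s$ is non-increasing on some fixed half-line $[u_0,\infty)$. The second inequality in (21) therefore gives $tu^s\le\omega(u)$ for $u_0\le u\le u_*$. For $u\le u_0$ and $n$ large, we have $tu^s\le\eta$. So $t|\xi|^s\le\omega(|\xi|)+\eta$ whenever $|\xi|\le u_*$. We conclude by (20), since $(1-3\eta)e^{-\eta}\ge1-4\eta$. □

### 5.4. The noise level

***Proof of Theorems 1 and 2 (lower bounds).*** The measures of Lemma 6 satisfy (2), and we only need to replace them by densities. Let $b=1$ under Assumption A and $b=\beta/2$ under Assumption B. Convolve both measures with the variance-gamma density whose transform is $(1+h^2|\xi|^2)^{-b/2}$, where $0<h\le1$. Inequality (18) is preserved.

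Both $|\hat\mu_0|$ and $|\hat\mu_1|$ are bounded away from zero, and $e^{-\omega(u)}=o(u^{-b})$. Hence the new densities satisfy (2) outside a ball that does not depend on $h$. Inside that ball, (2) holds for small enough $h$, because $1-4\eta>c_0$.

For $n$ large, $\theta_-+t\in\Theta$, and the two noise levels differ by at least $ct$. Le Cam's bound gives $\mathcal R_n\ge cv_n$.

The explicit forms of the rates follow by substituting (3) in (7) and (8). Corollary 1 follows by minimizing them over $d$. □

### 5.5. The marginal density

***Proof of Theorem 3 (lower bound).*** Under Assumption A, let $f^*$ be the density with transform $e^{-\alpha|\xi|^r/2}$. Under Assumption B, let it have transform $(1+|\xi|^2)^{-\beta_1/2}$, where $\beta'+1/2<\beta_1<\beta$. In both cases the transform is real and at least $e^{-(1-\kappa)\omega(|\xi|)}$, for some fixed $\kappa\in(0,1)$.

Recall that $\Gamma_{1/2}$ is the standard Gaussian density. For $K\ge1$, put

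$$f^{\circ}=(1-\eta)f^*+\eta\,\Gamma_{1/2},\qquad f^K(x)=f^\circ(x)+\eta K^{-\beta'}\,\Gamma_{1/2}(x)\sin(Kx_1).$$

These are densities. Their transforms $\Phi^\circ$ and $\Phi^K$ have real part at least $(1-\eta)e^{-(1-\kappa)\omega}$. On the first axis, the imaginary part of $\Phi^K$ is

$$\tfrac12\eta K^{-\beta'}\big\{e^{-(x-K)^2/2}-e^{-(x+K)^2/2}\big\},$$

which is at least $cK^{-\beta'}$ for $x\in[K,K+1]$. For $L$ large enough, all these densities belong to $\mathcal F\cap W(\beta',L)$.

*The term $\ell^{-\beta'/s}$.* Compare $f^\circ$ and $f^K$ at the same value of $\theta$. Their first marginals are at $L_2$ distance at least $cK^{-\beta'}$.

The noise $\sigma\varepsilon_1$ has the law of $\sqrt{2S}\,Z$, where $S>0$ and $\mathbb E\,e^{-\lambda S}=\exp(-\theta\lambda^{s/2})$. For fixed $S$, a Gaussian computation gives

$$\big\|\Gamma_S*(\Gamma_{1/2}\,e^{iKx_1})\big\|_1=\exp\Big(-\frac{K^2S}{1+2S}\Big)\le e^{-K^2S/3}+e^{-K^2/3}.$$

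Consequently

$$\|p_\theta*(f^K-f^\circ)\|_1\le\exp\{-\theta(K^2/3)^{s/2}\}+e^{-K^2/3}.$$

This is at most $1/n$ for $K=C\ell^{1/s}$ with $C$ large. Le Cam's bound gives the rate $\ell^{-\beta'/s}$.

*The term $v_n^{1\wedge(\beta'/s)}$.* We may assume that this term exceeds $\ell^{-\beta'/s}$. Under Assumption B, this rules out saturation for $n$ large. Under Assumption A, $v_n$ does not depend on $\alpha$. So in both cases $v_n$ is unchanged when $\omega$ is replaced by $\kappa\omega$.

Take $t,\mu_0,\mu_1$ from Lemma 6 applied to $\kappa\omega$, and compare

$$(\theta_-,\ f^K*\mu_0)\qquad\text{and}\qquad(\theta_-+t,\ f^K*\mu_1).$$

Both densities belong to $\mathcal F\cap W(\beta',L)$, since $(1-\eta)(1-4\eta)\ge c_0$. By (18), the two densities of $Y_1$ are at $L_1$ distance at most $1/n$. By Plancherel's formula, the first marginals of the signals are at $L_2$ distance at least

$$cK^{-\beta'}\inf_{K\le|\xi|\le K+1}|\hat\mu_1(\xi)-\hat\mu_0(\xi)|.\tag{22}$$

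If $\beta'<s$, take $K=t^{-1/s}$. By (19), the infimum is at least $1-3\eta-e^{-1}>1/4$. Thus (22) is at least $ct^{\beta'/s}$.

If $\beta'\ge s$, take $K=1$. By (18), $|\hat\mu_0(\xi)-e^{-t|\xi|^s}\hat\mu_1(\xi)|\le C/n$ for $|\xi|\le2$. The infimum is therefore at least $(1-2\eta)(1-e^{-t})-C/n$. This is at least $ct$, because $t\ge c\ell^{-\beta'/s}$.

In both cases, Le Cam's bound completes the proof. □
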